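# Priorities and Pareto Optimality Can Leave an Agent with Nothing: Limits of Fair and Efficient Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial allocation that is envy-free up to one good (EF1) and has an acyclic envy graph can always be completed to an EF1 allocation, because round robin divides the remaining goods so that nobody envies an agent later in a prescribed order. We show that, for additive valuations, adding Pareto optimality (PO) to this order condition can destroy every positive fairness guarantee. For each $n\ge 500$ we construct an instance in which the last of $n$ agents values $2^{\Omega(n)}$ goods equally and receives none of them in any PO allocation that respects the order, even up to a factor $0.99$. Hence completions that divide the remaining goods Pareto optimally and increase no existing envy guarantee no positive approximation to EF1 or to the maximin share. The same is true of PO allocations that subsidies can make envy-free. If existing envy may grow, every EF1 partial allocation with an acyclic envy graph has a $\frac{1}{2n(n+1)}$-EF1 completion that divides the remaining goods Pareto optimally.

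## 1 Introduction

Indivisible goods are often divided after some assignments have already been made. A will may name the heir of a house, or last year's equipment may remain with its users. Prakash HV, Igarashi, and Vaish [15] model this situation as the *completion* problem: some goods are *frozen* with their owners, and the others must be assigned so that the whole allocation is fair and efficient.

Most of their results for additive valuations are negative, but they identify a natural case in which a fair completion always exists. Suppose the frozen allocation is EF1 and its envy graph is acyclic. Order the agents so that everyone precedes those she envies, and run round robin on the remaining goods. Nobody prefers the new goods of a later agent to her own, so no existing envy grows, and the final allocation is EF1 [15, Proposition 5].

Round robin can be wasteful, which raises the question of an efficient replacement. Order and efficiency alone are compatible: give each good to the first agent who values it. That rule may leave the last agent with nothing, and one would expect a more careful rule to give her a reasonable share. Freeman, Shah, and Vaish [9, Section 8] asked whether one can even achieve EF1. We show that in the worst case no rule gives her anything.

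| Requirement | Without efficiency | With efficiency |
|---|---|---|
| No envy toward later agents | EF1 [6] | $\alpha$-EF1 can fail for all $\alpha>0$ (Th. 1) |
| Completing an acyclic EF1 allocation | EF1 [15] | $0.99$-EF1 can fail (Th. 2); $\frac1{2n(n+1)}$-EF1 exists (Th. 3) |
| Envy-freeable by subsidies | EF1 [3] | $\alpha$-EF1 can fail for all $\alpha>0$ (Cor. 1) |
| Ex-ante envy-free lottery | ex-post EF1 [9] | for each $k$, ex-post EF$k$ can fail (Th. 4) |

*Table 1: Results for additive valuations. Efficiency means Pareto optimality on the goods that are not frozen. The negative results assume $n\ge500$ ($n\ge1000$ in the last row).*

**Our Contributions.**

- Our main result (Theorem 1) is that, for $n\ge500$, Pareto optimality and a priority order can force an agent to receive none of the exponentially many goods she values. This answers the question of [9] negatively, and it also excludes every multiplicative relaxation of EF1 and of the maximin share. We derive consequences for completions (Theorem 2) and subsidies (Corollary 1).
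- An efficient completion of an acyclic EF1 allocation can always approximate EF1 within a factor that depends only on $n$, provided existing envy may grow (Theorem 3).
- A variant of our construction shows that, for every $k$ and $n\ge1000$, ex-ante envy-freeness can be incompatible with ex-post EF$k$ and PO (Theorem 4).
- The two lexicographic completion problems left open in [15] are NP-complete (Proposition 1). This is a short deduction from a theorem of Saban and Sethuraman [16].

**Related Work.** Extensions of partial allocations are also studied by Deligkas et al. [7], and initial utilities by Boehmer and Kreisel [2]. Bu et al. [4] study EF1 allocations in which prioritized agents do not envy the others.

Without priorities or frozen goods, an EF1 and PO allocation always exists [6]. Freeman et al. [9] show that EF1 and *fractional* Pareto optimality can conflict with ex-ante fairness, and they leave the case of ordinary Pareto optimality open. Panchapakesan and Vaish [14] connect lotteries to subsidies [10] by rescaling valuations, and deduce that EF1, fractional Pareto optimality, and envy-freeability can conflict. These are the closest impossibility results. Ours use the weaker efficiency notion and rule out much weaker fairness guarantees. Other recent conflicts with Pareto optimality concern the stronger notion EFX [13] or submodular valuations [12].

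## 2 Preliminaries

**Problem instance.** There are agents $N=[n]$ and a finite set $M$ of goods. Each agent $i$ has a nonnegative additive valuation $v_i$. A valuation is *lexicographic* if the goods can be ranked so that each is worth more than all lower-ranked goods together. In particular, all values are then positive.

**Frozen allocation and completion.** A *frozen allocation* $F=(F_1,\dots,F_n)$ consists of disjoint bundles. Let $U$ be the set of remaining goods. A *completion* is a partition $C=(C_1,\dots,C_n)$ of $U$. We say that $C$ has a fairness property if the allocation $F\cup C=(F_i\cup C_i)_{i\in N}$ has it.

**Fairness notions.** Let $\alpha\in(0,1]$. A possibly partial allocation $A$ is:

- *$\alpha$-EF$k$* if for all $i,j$ there is $R\subseteq A_j$ with $|R|\le k$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus R)$;
- *Prop1* if every agent $i$ reaches $v_i(M)/n$ after adding at most one good to $A_i$;
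- *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$, where $\mu_i=\max_C\min_j v_i(F_j\cup C_j)$ is the maximin share of [15]. Without frozen goods this is the usual maximin share [5].

We omit $\alpha$ when it equals $1$.

**Priorities.** An allocation $A$ is *$\beta$-ordered* if $v_i(A_i)\ge\beta\, v_i(A_j)$ whenever $i<j$. The *envy graph* of $F$ has an edge $(i,j)$ when $v_i(F_i)<v_i(F_j)$. A completion is *$\beta$-safe* if $v_i(C_i)\ge\beta\, v_i(C_j)$ for every such edge. Thus a $1$-safe completion is one that increases no existing envy.

**Pareto optimality.** An allocation of a set of goods is *PO* if no reallocation of those goods benefits some agent and harms none. In a PO allocation, a good that somebody values is held by an agent who values it.

A completion is *efficient* if it is a PO allocation of $U$. This is weaker than requiring $F\cup C$ to be PO, so our nonexistence results apply to both notions. Theorem 3 needs the weaker one. To see this, freeze a good $f$ with agent 1, let $v_1(f)=1$ and $v_2(f)=2$, and add two goods worth $1$ to both agents. Any $\alpha$-EF1 completion gives agent 2 one of these goods, and exchanging it for $f$ is a Pareto improvement.

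**$p$-Completion.** As in [15], this is the problem of deciding whether some completion $C$ makes $F\cup C$ satisfy a property $p$.

## 3 Lexicographic Valuations

We first settle the two lexicographic cases left open in [15].

**Proposition 1.** *For lexicographic valuations, EF1+PO-Completion and MMS+PO-Completion are NP-complete, even with one frozen good.*

*Proof.* Under lexicographic valuations, an allocation is PO exactly when some picking sequence produces it [11]. Maximin shares are computable in polynomial time [15, Proposition 4]. Hence both problems are in NP.

Saban and Sethuraman [16] prove the following problem NP-complete: given strict rankings of $n$ goods by $n$ agents, an agent $i$, and a good $g$, does some serial dictatorship give $g$ to $i$? Use these rankings and freeze $g$ with $i$. There are $n$ goods, all of positive value, so an allocation is EF1 exactly when everyone gets one good. The same holds for MMS, because each agent's maximin share is the value of her worst good. Such an allocation is PO exactly when a serial dictatorship produces it. ∎

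## 4 General Additive Valuations

### Priorities

**Theorem 1.** *Let $n\ge500$ and $K=\lfloor 2^{n/45-1}\rfloor$. There is an additive instance without frozen goods in which agent $n$ has the same positive value for $K$ goods and value zero for all others, and every $0.99$-ordered PO allocation gives her none of these $K$ goods.*

Since $2^{n/45}\ge4n$ for $n\ge500$, we have $K\ge2n$. These allocations are therefore not Prop1, and they are neither $\alpha$-MMS nor $\alpha$-EF$k$ for any $\alpha>0$ and $k\le K/n$.

The instance consists of blocks of six agents, together with goods that serve as cash. If a later agent holds some amount of cash, everyone in a block needs about that much utility. The block is designed so that one of its members can then pay noticeably *more* than this amount for a certain prize. Pareto optimality takes the prize away from the first agent of the block, and her priority entitles her to its value in cash. Each block thus raises the required amount by ten percent, until the supply runs out.

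We begin with the exchange argument. Suppose the agents in a set $N'$ value certain goods, called *cash*, at common face values, and all values in the instance are multiples of some $\varepsilon>0$. Cash is *transferable* in an allocation if the cash held by $N'$ can be redistributed within $N'$ into any nonnegative multiples of $\varepsilon$ with the same total.

**Lemma 1.** *Let $A$ be a PO allocation with transferable cash, and write $u_i=v_i(A_i)$. Let $Q\subseteq N'$, let $G$ be the set of non-cash goods held by $Q$, and let $W$ be the total value of these goods to their holders. Consider an assignment of $G$ to $Q$, called a plan, that gives each $i\in Q$ value at most $u_i$, and let $V$ be its total value.*

1. *We have $W\ge V$.*
2. *Suppose the plan gives nothing to $i\in Q$, and an agent $p\in N'\setminus Q$ holds a non-cash good $g$ with $v_i(g)>u_i$. Then $u_i<v_p(g)+W-V$.*

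*Proof.* The agents in $Q$ hold cash worth $\sum_{j\in Q}u_j-W$. Following the plan and restoring their utilities takes cash worth $\sum_{j\in Q}u_j-V$. If $V>W$, some cash is left over, which gives a Pareto improvement.

For the second claim, give $g$ to $i$, follow the plan, restore the utilities of $Q\setminus\{i\}$ with cash, and pay $p$ an additional $v_p(g)$. This takes
$$\sum_{j\in Q}u_j-u_i-V+v_p(g).$$
If $u_i\ge v_p(g)+W-V$, the cash of $Q$ suffices. Then $i$ gains and nobody loses, a contradiction. ∎

**Construction.** Let $L=\lfloor (n-1)/6\rfloor$, $\varepsilon=10^{-L}$, and $s_t=1.1^{t-1}$. The cash consists of $K$ *bills* worth $61$ each, and of *coins* worth $\varepsilon$ each and $61n$ in total. The agents in $N'=[n-1]$ value all cash at face value. Agent $n$ values each bill at $61$ and values nothing else.

For each $t\in[L]$, block $t$ has six agents, ordered $p,a,b,c,d,e$, and five goods $g,x,y,z,w$ that nobody outside the block values. We call $g$ the *prize*. The values are $s_t$ times the entries of Table 2, where $H=61(K+n)+121$. Thus each of $a,b,c$ prefers the prize to all other goods together, and all values are multiples of $\varepsilon$.

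| | $g$ | $x$ | $y$ | $z$ | $w$ |
|---|---|---|---|---|---|
| $p$ | 68 | 0 | 0 | 0 | 0 |
| $a$ | $H$ | 60 | 0 | 0 | 30 |
| $b$ | $H$ | 60 | 0 | 30 | 0 |
| $c$ | $H$ | 0 | 60 | 30 | 30 |
| $d$ | 0 | 0 | 0 | 0 | 20 |
| $e$ | 0 | 0 | 49 | 0 | 0 |

*Table 2: Values in block $t$, in units of $s_t$.*

The remaining $n-1-6L$ agents value only cash and come first in the order. They are followed by blocks $L,L-1,\dots,1$, and then by agent $n$.

Cash is transferable in every PO allocation. Indeed, $N'$ holds all the coins and some number $K'$ of bills. If target amounts $m_1,\dots,m_{n-1}$ sum to $61(n+K')$, then
$$\sum_{i<n}\lfloor m_i/61\rfloor\ \ge\ n+K'-(n-1)\ >\ K'.$$
So the bills can be placed without exceeding any target, and the coins fill the remainders exactly.

**Lemma 2.** *Let $A$ be PO. Suppose that, in block $t$, each of $a,b,c,d,e$ has utility at least $60s_t$, and $v_a(A_a)\ge0.99\,v_a(A_d)$. Then $a$, $b$, or $c$ holds the prize of this block.*

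*Proof.* Measure values in units of $s_t$. If the claim fails, then $p$ holds $g$. By Pareto optimality, the non-cash goods held by $Q=\{a,b,c,d,e\}$ are exactly $x,y,z,w$. Their total value $W$ to their holders is at most $60+60+30+30=180$.

Each of the following plans gives every agent value at most $60$, so Lemma 1 applies to it.

| Plan | $a$ | $b$ | $c$ | $d$ | $e$ | Total |
|---|---|---|---|---|---|---|
| 1 | $x$ | $z$ | $y$ | $w$ | – | 170 |
| 2 | – | $x$ | $z,w$ | – | $y$ | 169 |
| 3 | $x$ | – | $z,w$ | – | $y$ | 169 |
| 4 | $x$ | $z$ | – | $w$ | $y$ | 159 |

Plan 1 gives $W\ge170$. Plans 2, 3, and 4 give
$$u_a,\,u_b<68+W-169\le79,\qquad u_c<68+W-159\le89. \tag{1}$$

If $e$ held $y$, we would have $W\le169$. Hence $c$ holds $y$. By (1), she holds neither $z$ nor $w$, so $b$ holds $z$. By (1), $b$ does not also hold $x$, so $a$ holds $x$. By (1), $a$ does not also hold $w$, so $d$ holds $w$.

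It follows that $W=170$, and now (1) gives $u_a<69$. The bundle of $d$ consists of $w$ and cash, so $v_a(A_d)=u_d+10\ge70$. The hypothesis then gives $u_a\ge69.3$, a contradiction. ∎

*Proof of Theorem 1.* Let $A$ be PO and $0.99$-ordered, and suppose agent $n$ holds a bill. We show by induction on $t=1,\dots,L+1$ that some agent who comes after blocks $t,\dots,L$ holds cash worth at least $61s_t$. For $t=1$ this is agent $n$.

Suppose the claim holds for some $t\le L$. Every agent of block $t$ then has utility at least $0.99\cdot61s_t>60s_t$. Since $a$ precedes $d$, Lemma 2 applies, and the prize is held by an agent who comes after $p$. Apart from the prize, $p$ values only cash. Her cash is therefore worth at least
$$0.99\cdot68s_t=67.32\,s_t>61s_{t+1}.$$
This completes the induction.

Some agent thus holds cash worth at least $61\cdot1.1^L$. Using $1.1^{15}>4$, $L\ge n/6-1$, and $2^{n/45}\ge4n$, we obtain
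$$1.1^L>2^{n/45-2/15}>\tfrac34\cdot2^{n/45}\ge K+n.$$
But all the cash together is worth $61(K+n)$, a contradiction. ∎

### Completions and Subsidies

One frozen good per agent is enough to impose the order.

**Theorem 2.** *Let $n\ge500$, let $\alpha\in(0,1]$, and let $K$ be as in Theorem 1. There is an additive instance whose frozen allocation has one good per agent, is EF1 and PO on the frozen goods, and has an acyclic envy graph, such that:*

1. *no efficient $0.99$-safe completion is Prop1, $\alpha$-MMS, or $\alpha$-EF$k$ for any $k\le K/n$;*
2. *no efficient completion is $0.99$-EF1.*

*Proof.* Let $U$ be the set of goods in Theorem 1, and put $\theta=\alpha\varepsilon/200$. Freeze a new good $f_j$ with each agent $j$. It is worth $\theta$ to $j$ and zero to later agents. Every earlier agent values it above each good of $U$.

This frozen allocation is EF1, and its envy edges are exactly the pairs $(i,j)$ with $i<j$. It is PO because a reallocation that harms nobody must give $f_n$ to agent $n$, then $f_{n-1}$ to agent $n-1$, and so on.

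An efficient $0.99$-safe completion is a $0.99$-ordered PO allocation of $U$. By Theorem 1, agent $n$ ends with utility $\theta<61\alpha$. Her maximin share is at least $61$, and her proportional share is at least $122>\theta+61$. Some other agent holds at least $K/(n-1)>k$ bills, and one of them survives the removal of $k$ goods. This proves the first claim.

Now let $C$ be an efficient $0.99$-EF1 completion. For $i<j$, the good in $F_j\cup C_j$ that $i$ values most is $f_j$. Hence
$$\theta+v_i(C_i)\ge0.99\,v_i(C_j).$$
Both $v_i(C_i)$ and $0.99\,v_i(C_j)$ are multiples of $\varepsilon/100>\theta$, so $C$ is $0.99$-safe. Agent $n$ then has utility $\theta$ while another agent holds at least two bills, contradicting $0.99$-EF1. ∎

An allocation is *envy-freeable* if there are payments $\pi_i$ with $v_i(A_i)+\pi_i\ge v_i(A_j)+\pi_j$ for all $i,j$ [10]. An envy-freeable EF1 allocation always exists [3]. By rescaling valuations, as in [14], we show that Pareto optimality can rule out any fair division of the goods themselves.

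**Corollary 1.** *Theorem 1 remains true with "envy-freeable" in place of "$0.99$-ordered".*

*Proof.* In the instance of Theorem 1, choose $\Lambda>\max_j v_j(M)/\varepsilon$ and multiply $v_i$ by $\Lambda^{n-i}$. This affects neither Pareto optimality nor who envies whom. If $A$ is envy-freeable after rescaling, adding the inequalities for $(i,j)$ and $(j,i)$, where $i<j$, gives
$$\Lambda^{j-i}\bigl(v_i(A_j)-v_i(A_i)\bigr)\le v_j(A_j)-v_j(A_i)<\Lambda\varepsilon.$$
Any positive envy is at least $\varepsilon$, so $i$ does not envy $j$. Thus $A$ is $1$-ordered, and Theorem 1 applies. ∎

### Approximate Envy-Freeness Up to One Good

Adding an EF1 and PO allocation of $U$ [6] to an EF1 frozen allocation gives an efficient EF2 completion. However, EF2 implies no multiplicative approximation to EF1. We now obtain such an approximation, with a factor independent of the values and of the number of goods.

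**Theorem 3.** *Suppose valuations are additive, $F$ is EF1, and its envy graph is acyclic with at most $h$ vertices on any directed path. Let $\alpha=\frac1{2h(n+1)}$. Then there is an efficient completion that is $\alpha$-safe and $\alpha$-EF1. In particular, one may take $\alpha=\frac1{2n(n+1)}$.*

The proof uses an ascending auction in the tradition of [8, 1]. Priorities are expressed through unequal purchasing power, an idea of Budish [5]. We space the agents' price limits so widely that the guarantees survive every Pareto improvement of the auction's outcome.

*Proof.* Assume $U\ne\emptyset$ and put $\eta=1/|U|$. Let $r(i)\in[h]$ be the number of vertices on a longest directed path ending at $i$. Define
$$B=2h(n+1),\qquad B_i=(2h-r(i))(n+1).$$
For all $i,j$ we have $B_j+n+1\le B\le2B_i$. For an envy edge $(i,j)$ we have $r(i)<r(j)$, and hence $B_j+n+1\le B_i$.

*The auction.* Every good $g\in U$ starts unowned at price $p_g=0$. Let $P_i$ be the set currently owned by $i$, and let $p(S)=\sum_{g\in S}p_g$. A good is *affordable* to $i$ if $p_g+\eta\le B_i$. Let $\rho_i$ be the maximum of $v_i(g)/(p_g+\eta)$ over the goods affordable to $i$, including her own, and let $\rho_i=0$ if there are none.

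While some agent $i$ has $p(P_i)<1$ and $\rho_i>0$, she chooses an affordable good attaining $\rho_i$, raises its price by $\eta$, and becomes its owner. Prices never exceed $B$, so the auction ends.

Each $\rho_i$ is nonincreasing over time, and an agent bids only while her bundle costs less than $1$. At the end, either $p(P_i)\ge1$ or $\rho_i=0$. Therefore
$$v_i(P_i)\ge\rho_i\,p(P_i),\qquad v_i(P_i)\ge\rho_i,\qquad p(P_i)<B_i+1. \tag{2}$$
Prices and limits are multiples of $\eta$, so a good unaffordable to $i$ costs at least $B_i$.

*The completion.* Among the allocations $C$ of $U$ with $v_i(C_i)\ge v_i(P_i)$ for all $i$, choose one that maximizes total utility. It is efficient. Put $q(S)=p(S)+\eta|S|$. We claim that
$$q(C_i)\ge p(P_i)-1\quad\text{for every } i. \tag{3}$$

If $C_i$ contains a good unaffordable to $i$, then $q(C_i)\ge B_i$, and (3) follows from (2). Otherwise,
$$\rho_i\,p(P_i)\le v_i(P_i)\le v_i(C_i)\le\rho_i\,q(C_i).$$
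This proves (3) when $\rho_i>0$. When $\rho_i=0$, it gives $v_i(P_i)=0$. Agents bid only on goods they value, so $P_i=\emptyset$ and (3) holds again.

Unowned goods have price zero, so $q(U)=\sum_i p(P_i)+1$. Subtracting (3) for all $i\ne j$ yields
$$q(C_j)\le p(P_j)+n<B_j+n+1\le B. \tag{4}$$

*Fairness.* If $S\subseteq C_j$ consists of goods affordable to $i$, then (2) and (4) give
$$v_i(S)\le\rho_i\,q(C_j)\le B\,v_i(C_i).$$

Suppose $(i,j)$ is an envy edge. Then $q(C_j)<B_i$ by (4), so every good of $C_j$ is affordable to $i$. Hence $v_i(C_i)\ge\alpha v_i(C_j)$, and $C$ is $\alpha$-safe. Adding the EF1 inequality for $F$ gives $\alpha$-EF1 for this pair.

For any other pair, $v_i(F_i)\ge v_i(F_j)$. Since $q(C_j)<B\le2B_i$, at most one good of $C_j$ is unaffordable to $i$. Removing it, if it exists, gives $\alpha$-EF1 for this pair too. ∎

### Lotteries

A lottery over allocations is *ex-ante $\alpha$-envy-free* if $\mathbb E[v_i(A_i)]\ge\alpha\,\mathbb E[v_i(A_j)]$ for all $i,j$. Freeman et al. [9] construct an ex-ante envy-free lottery over PO allocations in which any envy disappears after one good is removed from the envied bundle and one is added to the envious agent's bundle. They ask whether removing one good is enough. A variant of our block shows that no fixed number of removals is enough.

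**Theorem 4.** *For every $k\ge1$ and $n\ge1000$, there is an additive instance without frozen goods in which no lottery over EF$k$ and PO allocations is ex-ante $0.999$-envy-free.*

The proof is in Appendix A.

## 5 Conclusion

Round robin makes fair completion possible because it controls the direction of envy. For additive valuations and many agents, we showed that this control and Pareto optimality together can leave an agent with nothing. A polynomial approximation to EF1 remains possible when the control is relaxed.

We have not determined the best factor in Theorem 3. For large $n$ it lies between $\frac1{2n(n+1)}$ and $0.99$, and it is open whether a constant is achievable. Theorem 3 is an existence result, since its final Pareto improvement need not be computable in polynomial time. Our main construction uses at least $500$ agents and exponentially many goods, so it would also be interesting to know what can be guaranteed with three or four agents.

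## References

1. S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. *EC*, 2018.
2. N. Boehmer and L. Kreisel. Fair allocation with initial utilities. arXiv:2602.14850, 2026.
3. J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki, and A. Vetta. One dollar each eliminates envy. *EC*, 2020.
4. X. Bu, Z. Li, S. Liu, J. Song, and B. Tao. Fair division with prioritized agents. arXiv:2211.16143, 2022.
5. E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
6. I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.
7. A. Deligkas, E. Eiben, R. Ganian, T.-L. Goldsmith, and S. D. Ioannidis. The complexity of extending fair allocations of indivisible goods. arXiv:2503.01368, 2025.
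8. G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 1986.
9. R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122, 2020.
10. D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.
11. H. Hosseini, S. Sikdar, R. Vaish, and L. Xia. Fair and efficient allocations under lexicographic preferences. *AAAI*, 2021.
12. S. Mackenzie and M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.
13. S. Mahabadi, P. Ramakrishnan, and J. Tarnawski. Pareto inefficiency of EFX. arXiv:2610.29201, 2026.
14. S. Panchapakesan and R. Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.
15. V. Prakash HV, A. Igarashi, and R. Vaish. Fair and efficient completion of indivisible goods. arXiv:2406.09468, 2024.
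16. D. Saban and J. Sethuraman. The complexity of computing the random priority allocation matrix. *Mathematics of Operations Research*, 2015.

## Appendix A: Omitted Material from Section 4

*Proof of Theorem 4.* The agents are $a,b,c,d,e$, a *rival* $r$, and $n-6$ *ordinary* agents. Put $\varepsilon=1/(20k)$ and $H=10^4n$. The goods are listed below, and all unlisted values are zero.

- Coins are worth $\varepsilon$ each to everyone, and $1001n$ in total.
- A set $T$ contains $800k$ tokens, each worth $20\varepsilon$ to $a$ and $c$, and $19\varepsilon$ to $d$.
- Good $x$ is worth $1000$ to $a$ and $b$.
- Good $y$ is worth $1000$ to $c$ and $959$ to $e$.
- Good $z$ is worth $200$ to $b$ and $c$.
- The prize $g$ is worth $H$ to $a,b,c,r$ and $1020$ to each ordinary agent.

Let $A$ be EF$k$ and PO, with utilities $u_i$. Any $k$ coins or tokens are together worth at most $1$ to any agent. Someone holds coins worth at least $1001$, so $u_i\ge1000$ for all $i$.

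*No ordinary agent holds the prize.* Suppose one does. Apply Lemma 1 to $Q=\{a,b,c,d,e\}$ with the four plans from Lemma 2, replacing $w$ by $T$. These plans give each agent at most $1000$, and their totals are $2960$, $2959$, $2959$, and $2919$. Since $W\le3000$, we obtain
$$W\ge2960,\qquad u_a,\,u_b<1020+W-2959\le1061,\qquad u_c<1101.$$
If $e$ held $y$, then $W\le2959$. So $c$ holds $y$, and the utility bounds force $b$ to hold $z$ and then $a$ to hold $x$.

Let $\tau$ be the total value to $a$ of the tokens held by $a$ and $c$. Then $\tau<61+101=162$, and $d$ holds the other tokens. Thus $W=2960+\tau/20$ and
$$u_a<1021+\tau/20<1030.$$
On the other hand, $d$ holds only tokens and coins, so EF$k$ gives
$$u_a\ge v_a(A_d)-1=u_d+\frac{800-\tau}{20}-1>1030.$$
This contradiction shows that one of $a,b,c,r$ holds $g$.

The ordinary agents therefore hold only coins. The poorest of them has at most $1001n/(n-6)<1008$. By EF$k$, every agent holds coins worth less than $1009$.

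*The lottery.* Suppose a lottery over such allocations is ex-ante $0.999$-envy-free, and let $\pi$ be the probability that $r$ receives $g$. If $\pi<1/5$, one of $a,b,c$ receives $g$ with probability greater than $4/15$. But then
$$\mathbb E[u_r]<\frac H5+1009<0.999\cdot\frac{4H}{15},$$
which violates the guarantee for $r$. Hence $\pi\ge1/5$.

Fix an ordinary agent $p$. When $r$ holds $g$, we have $v_p(A_r)-u_p>11$. Otherwise both agents hold only coins, and EF$k$ for $r$ gives $v_p(A_r)-u_p\ge-1$. Therefore
$$\mathbb E[v_p(A_r)]>\mathbb E[u_p]+\tfrac{11}5-\tfrac45=\mathbb E[u_p]+1.4.$$
Since $\mathbb E[u_p]<1009$, it follows that $0.999\,\mathbb E[v_p(A_r)]>\mathbb E[u_p]$, a contradiction. ∎
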